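# Polynomial Decoders for Compressive Sampling: How Much Nonlinearity Does Recovery Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

No linear map can reconstruct sparse signals from compressive samples. The CoSaMP algorithm does so by repeatedly selecting the large entries of a linear proxy. We ask how far this nonlinearity can be reduced, measuring it by the least degree of a polynomial map that recovers every $s$-sparse signal in the unit ball of $\mathbb R^N$ to precision $\eta\le 1/20$.

For every sampling matrix with $m\le N/2$ rows, the degree is at least a constant times $\sqrt s/\eta$. When also $m\gtrsim \eta^{-4}s\log^2(eN/s)$, the best possible degree has exact order $(\sqrt s/\eta)\log(N/s)/\log(m/s)$, and a smoothed version of CoSaMP's identification step attains it. High precision is much harder. For nearly tight frames with the restricted isometry property, $m=s^{1+o(1)}$ and $N\ge s^2$, the degree is $s^{1+o(1)}/\eta$ whenever $\eta$ is polynomially small in $s$. Up to the $o(1)$, this is the cost of approximating an arbitrary Lipschitz function of the samples.

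## 1. HOW NONLINEAR IS SIGNAL RECOVERY?

Compressive sampling acquires a sparse signal with a linear device and leaves the hard work to the decoder. In their account of CoSaMP, Needell and Tropp [12] list the failure of linear reconstruction among the basic facts of the subject. Yet their algorithm looks close to linear. It multiplies by the sampling matrix and its adjoint, solves least-squares problems, and selects the large entries of a vector. Each iteration halves the error, so $O(\log(1/\eta))$ iterations give relative precision $\eta$ for a sparse signal.

Could the same guarantee be met by a much simpler map? We might hope to add a few quadratic or cubic corrections to a linear estimate, perhaps with a sampling matrix designed for the purpose. We might also hope that, once the large entries have been located, further precision needs little further nonlinearity.

We test both hopes by measuring the *degree* of a polynomial decoder. The decoder may depend arbitrarily on the sampling matrix, and its coefficients and running time are unrestricted. A lower bound on degree therefore applies to every method built from additions and multiplications. It also applies to quantum circuits that transform an encoding of the samples into an encoding of the signal.

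Both hopes fail. The degree is always at least of order $\sqrt s$, which is the price of a single selection step. For the usual sampling schemes with few rows and $N\ge s^2$, the exponent of $s$ then rises from $1/2$ toward $1$ as the precision improves.

Section 2 sets up the problem and states the results. Section 3 constructs the decoders that match our lower bounds. Section 4 discusses earlier work, and Section 5 proves the lower bounds.

## 2. THE MATHEMATICS OF POLYNOMIAL RECOVERY

### 2.1. Notation

Signals lie in $\mathbb R^N$, and the sampling matrix $\Phi$ is real and $m\times N$. Throughout,
$$1\le s\le m\le N/2 .$$
For the lower bounds, a complex matrix can be treated as a real one with twice as many rows.

We write $\Pi=\Phi^\dagger\Phi$ for the orthogonal projector onto the row space, $e_i$ for the standard basis vectors, $\|x\|_0$ for the number of nonzero entries, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $c,C$ denote positive absolute constants. The restricted isometry constant $\delta_r$ is the least $\delta$ such that $|\,\|\Phi x\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ whenever $\|x\|_0\le r$.

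### 2.2. The recovery degree

Let $K_s=\{x:\|x\|_0\le s,\ \|x\|_2\le1\}$. The *recovery degree* $D(s,\eta)$ of $\Phi$ is the least total degree of a polynomial map $P:\mathbb R^m\to\mathbb R^N$ such that
$$\|P(\Phi x)-x\|_2\le\eta\qquad\text{for all }x\in K_s. \tag{1}$$
It is infinite if no such map exists. Requirement (1) is weaker than the CoSaMP guarantee: there is no noise, the signal is exactly sparse, and the output need not be sparse.

### 2.3. Moderate precision

The first theorem makes no assumption on the sampling matrix.

**THEOREM A (EVERY SAMPLING MATRIX).** *For $0<\eta\le1/20$,*
$$D(s,\eta)\ \ge\ c\,\frac{\sqrt s}{\eta}\left[1+\frac{\log(N/s)}{\log\big(2+m/s+\log(N/s)\big)}\right].$$

The matching decoder applies one scalar polynomial to each entry of the signal proxy $\Phi^*u$.

**THEOREM B (TWO DECODERS).** *Let $0<\eta\le 1/20$.*

1. *If $\delta_{2s}\le\delta$, where $0<\delta\le\eta/100$, then*
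$$D(s,\eta)\le 40\,\frac{\sqrt s}{\eta}\left\lceil\frac{\log(N/s)}{\log(\eta/\delta)}\right\rceil .$$
*The decoder retains its precision under sample noise of norm at most $\delta$.*
2. *If $\delta_{2s}\le1/2$, then $D(s,\eta)\le Cm/\eta$.*

A normalized random sign matrix satisfies $\delta_{2s}\le\delta$ with high probability when $\delta= C\sqrt{s\log(eN/s)/m}<1$ [9, Ch. 9]. If $m\ge C'\eta^{-4}s\log^2(eN/s)$, then $\eta/\delta\ge\max\{100,(m/s)^{1/4}\}$, and the two theorems meet.

**COROLLARY 1 (EXACT ORDER).** *Let $\eta\le1/20$ and $C\eta^{-4}s\log^2(eN/s)\le m\le N/2$. Up to absolute constants, the least recovery degree among all $m\times N$ matrices is*
$$\frac{\sqrt s}{\eta}\cdot\frac{\log(N/s)}{\log(m/s)}.$$

For fixed $\eta$ and $m=C_\eta\, s\log(N/s)$, the two bounds still agree within a factor of order $\log\log(N/s)$ as $N/s\to\infty$.

### 2.4. High precision

One proxy gives precision comparable with $\delta_{2s}$, and CoSaMP iterates in order to do better. The next theorem shows that the nonlinearity must then accumulate. Its hypothesis is that, for some $M\ge s$,
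$$\|\Pi x\|_2^2\le\frac MN\|x\|_2^2\qquad\text{whenever }\|x\|_0\le s. \tag{2}$$
We call $\Phi$ *nearly tight* if $\Phi\Phi^*\succeq (N/2m)I$. A nearly tight matrix with $\delta_s\le 1$ satisfies (2) with $M=4m$. Normalized row submatrices of orthogonal matrices are nearly tight. So are random sign matrices with $N\ge Cm$, with high probability [17, Thm. 4.6.1].

**THEOREM C (NONLINEARITY ACCUMULATES).** *For each integer $t\ge1$ there is $c_t>0$ with the following property. Suppose that $s\ge3$, $N\ge s^2$, and (2) holds. Put $\gamma=s/(M\log s)$. Then*
$$D(s,\eta)\ \ge\ c_t\gamma^t\,\frac{s^{1-2^{-t-1}}}{\eta}\qquad\text{for all }0<\eta\le c_t\gamma^t.$$

When $M$ is $s$ times a power of $\log s$, the successive exponents $3/4,\ 7/8,\ 15/16,\dots$ already appear at inverse polylogarithmic precision. Taking $t$ arbitrarily large and using Theorem B(2) gives the limiting exponent.

**COROLLARY 2 (HIGH PRECISION).** *Fix $\varepsilon>0$. Consider nearly tight matrices with $\delta_{2s}\le1/2$, $N\ge s^2$ and $m=s^{1+o(1)}$ as $s\to\infty$. Uniformly for $0<\eta\le s^{-\varepsilon}$,*
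$$D(s,\eta)=s^{1+o(1)}/\eta .$$

What do these results say about improving CoSaMP?

1. **Identification.** In the range of Corollary 1, no choice of matrix and decoder has smaller degree, beyond a constant factor, than thresholding the proxy.
2. **Iteration.** In the range of Corollary 2, high precision costs an additional factor $s^{1/2+o(1)}$ in degree, however the decoder is organized.
3. **Algebraic acceleration.** Suppose each round of a method applies a polynomial map of degree at most $d\ge2$ to everything computed so far. After $k$ rounds the degree is at most $d^k$, so $k\ge\log_d(c\sqrt s/\eta)$. No such method removes the logarithm from CoSaMP's iteration count, for any sampling matrix.
4. **Quantum acceleration.** The degree also bounds the number of queries needed to turn an amplitude encoding of the samples into one of the signal (Section 5.4). In the range of Corollary 2, this bound agrees up to $s^{o(1)}$ and logarithmic factors with the cost $m/\eta$ of reading out every sample by tomography [2].

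**REMARK 1.** Degree does not bound the running time of algorithms that use exact comparisons, as CoSaMP does. We have not determined the degree between the ranges of Corollaries 1 and 2, or whether Theorem C needs hypothesis (2) and the condition $N\ge s^2$.

## 3. THE DECODERS

### 3.1. A polynomial identification step

For odd $L$, let $T_L$ be the Chebyshev polynomial and put
$$Q_L(t)=\big(T_L(t)/(Lt)\big)^2 .$$
This is a polynomial of degree $2L-2$ with $Q_L(0)=1$. On $[-1,1]$,
$$0\le Q_L(t)\le\min\{1,(Lt)^{-2}\}\qquad\text{and}\qquad 1-Q_L(t)\le L^2t^2. \tag{3}$$
Indeed, $Q_L(\sin\alpha)$ is the square of the average of $\cos 2k\alpha$ over $|k|\le(L-1)/2$, and $1-\cos2k\alpha\le2k^2\sin^2\alpha$.

---
**Algorithm 1: Polynomial identification**

**Input:** matrix $\Phi$, samples $u$, parameters $s,\eta,\delta$

1. Choose an odd $L\in[9\sqrt s/\eta,\ 10\sqrt s/\eta]$, and set $r=\lceil\log(N/s)/\log(\eta/\delta)\rceil$.
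2. Let $B(z)=\sum_{k=r}^{2r}\binom{2r}kz^k(1-z)^{2r-k}$ and $f(t)=t\,B\big(1-Q_L(t/2)\big)$.
3. Form the proxy $y=\Phi^*u$.

**Output:** $(f(y_1),\dots,f(y_N))$

---

*Proof of Theorem B(1).* The degree is at most $4rL$. On $[0,1]$ we have $0\le B(z)\le\min\{1,(4z)^r\}$. Markov's inequality for a binomial variable gives $1-B(z)\le2(1-z)$. By (3),
$$|f(t)-t|\le3/L\qquad\text{and}\qquad|f(t)|\le|t|\,(L|t|)^{2r}\qquad\text{for }|t|\le2 .$$

Let $u=\Phi x+e$ with $x\in K_s$ and $\|e\|_2\le\delta$, and write $y=x+g$. Choose a set $T$ of size $2s$ that contains the support of $x$ and the positions of the $s$ largest entries of $g$ in magnitude. Then
$$\|g|_T\|_2\le\|\Phi_T^*\Phi_T-I\|+\|\Phi_T^*e\|_2\le3\delta .$$
Thus $|y_i|\le2$ everywhere, and $|y_i|\le3\delta/\sqrt s$ outside $T$.

The error on $T$ is at most $3\delta+3\sqrt{2s}/L\le3\delta+\eta/2$. Since $30\delta/\eta\le(\delta/\eta)^{1/4}$, the error outside $T$ is at most
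$$3\delta\sqrt{N/s}\,(30\delta/\eta)^{2r}\le3\delta\sqrt{N/s}\,(\delta/\eta)^{r/2}\le3\delta .$$
The total is less than $\eta$. $\square$

### 3.2. A decoder for every precision

The second construction combines two known ideas: Lipschitz decoding [7] and the multivariate Jackson theorem [13].

*Proof of Theorem B(2).* The map $\Phi x\mapsto x$ is $\sqrt2$-Lipschitz on $\Phi K_s$. Extend it by Kirszbraun's theorem and project onto the unit ball. This gives a $\sqrt 2$-Lipschitz map $h$ on $\mathbb R^m$ with $\|h\|_2\le1$ everywhere.

Let $X\in\mathbb R^m$ have independent coordinates with density proportional to $(\sin(t/4)/t)^4$. This density has finite variance, and its Fourier transform is supported in $[-1,1]$. Define
$$g(u)=\mathbb E\,h(u+\sqrt m\,X/\Lambda).$$
Then $\|g(u)-h(u)\|_2\le Cm/\Lambda$, where we may take $C\ge1$. The Fourier transform of $g$ is supported in the ball of radius $\Lambda$.

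By Bernstein's inequality for band-limited functions, the degree-$k$ Taylor term of $g$ has norm at most $(2\Lambda)^k/k!$ on $\|u\|_2\le2$. This is at most $2^{-k}$ when $k\ge4e\Lambda$. Take $\Lambda=2Cm/\eta$ and truncate at degree $\lceil4e\Lambda\rceil$. $\square$

## 4. RELATED WORK

The failure of linear decoders is a rank argument. Counting monomials, as in Alon's work on perturbed identity matrices [1], extends it to the condition $\binom{m+D}{D}\ge N/2$. This gives only a constant lower bound on $D$ when $N$ is polynomial in $m$. We know of no earlier lower bound for (1) that grows as a power of the sparsity.

Other notions of a simple decoder have been studied. Cohen, DeVore, Petrova and Wojtaszczyk [7] construct Lipschitz decoders for restricted isometries. Bamberger, Heckel and Krahmer [3] show that ReLU networks need two hidden layers to recover sparse vectors at all scales. Limmer and Stańczak [11] design Bayesian estimators from a linear map followed by coordinatewise polynomials, which is the form of Algorithm 1. Schramm and Wein [15] prove low-degree lower bounds for estimation under a prior. Those bounds concern mean-square error in regimes believed to be computationally hard. Ours concern worst-case error for a problem that CoSaMP solves efficiently.

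| Hypotheses, with $\eta\le1/20$ | Lower bound | Upper bound |
|---|---|---|
| Any matrix | $\sqrt s/\eta$ | may be infinite |
| Best matrix, range of Corollary 1 | $\frac{\sqrt s}{\eta}\frac{\log(N/s)}{\log(m/s)}$ | the same |
| Matrices and range of Corollary 2 | $s^{1-o(1)}/\eta$ | $m/\eta$ |

*Table 1. The recovery degree, up to constant factors.*

Our methods owe most to the theory of approximate degree. Averaging followed by a univariate polynomial inequality is the method of Nisan and Szegedy [14]. Bun, Kothari and Thaler [5] use rapidly decaying weights across scales to obtain square-root bounds for problems about distributions. Raising an exponent toward one by repeated amplification is the strategy of Bun and Thaler [6], although here the matrix stays fixed. We also use moment matching, familiar from statistical lower bounds [10], and Maurey's idea of replacing a dense vector by a random sparse one (see [9]). The passage from degree to quantum queries is the polynomial method of Beals et al. [4].

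## 5. PROOF OF RESULTS

Given a decoder $P$ of degree $D$ satisfying (1), we study its *error map*
$$R(x)=P(\Phi x)-x .$$
This polynomial is small on $K_s$, while $x+R(x)$ depends only on $\Phi x$. Both lower bounds exploit the conflict between these properties.

### 5.1. Consequences of bounded degree

Polynomials in this subsection take values in a Euclidean space.

**PROPOSITION 1 (BERNSTEIN).** *Suppose $g$ has degree at most $d$ and $\|g\|\le1$ on $[-1,1]$. Then $\alpha\mapsto g(\sin\alpha)$ is $d$-Lipschitz. For $k\ge1$, the coefficient of $t^k$ has norm at most $(ed/k)^k$.*

*Proof.* Pairing with unit vectors reduces to the scalar case. The first claim is Bernstein's inequality for trigonometric polynomials. For complex $\zeta$, Bernstein's growth estimate gives
$$|g(\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^d\le e^{d|\zeta|}.$$
Both are in [8, Ch. 4]. Apply Cauchy's estimate on $|\zeta|=k/d$. $\square$

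**PROPOSITION 2 (SCALING).** *If $0<\eta\le\eta'\le1/20$, then $\eta D(s,\eta)\ge\eta'D(s,\eta')/11$.*

*Proof.* First, $D(s,\eta')\ge2$. Indeed, testing an affine decoder on the vectors $\pm e_i$ would give a matrix $E$ of rank at most $N/2$ with $\|E-I\|_F\le\eta'\sqrt N$. Every matrix of that rank has $\|E-I\|_F\ge\sqrt{N/2}$.

By monotonicity, we may assume that $\varepsilon=2\eta/\eta'<1$. Let $D=D(s,\eta)$ be finite, and let $\widetilde P$ be the truncation of an optimal decoder at degree $d=\max\{1,\lfloor2e\varepsilon D\rfloor\}$.

For $x\in K_s$, apply Proposition 1 to $t\mapsto R(tx)$. For $k>d$, the homogeneous part $R_k$ satisfies
$$\|R_k(\varepsilon x)\|_2\le\eta(e\varepsilon D/k)^k\le\eta2^{-k}.$$
So $u\mapsto\widetilde P(\varepsilon u)/\varepsilon$ has error at most $2\eta/\varepsilon=\eta'$. Hence $2\le D(s,\eta')\le d$, which forces $D(s,\eta')\le2e\varepsilon D$. $\square$

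For odd $L$ and $\rho>0$, define the nodes
$$t_a(\rho)=\rho\sin\frac{\pi a}{10L},\qquad a=1,\dots,5L .$$
They satisfy $\rho a/(5L)\le t_a(\rho)\le\pi\rho a/(10L)$.

**PROPOSITION 3 (INTERPOLATION).** *Let $f(t)=\sum_jf_jt^j$ be an odd polynomial of degree at most $L$, with $\|f(t_a(\rho))\|\le Aa^2$ for every $a$. Then*
$$\|f_1\|\le150\,AL/\rho,\qquad\|f_{k+2}\|\le1550\,A\,(L/\rho)^2\Big(\frac{eL}{\rho k}\Big)^k\quad(k\ge1).$$

*Proof.* Rescale so that $\rho=1$. Every angle in $[-\pi/2,\pi/2]$ is within $\pi/(20L)$ of a multiple of $\pi/(10L)$, and $3\pi/20<1/2$. By Proposition 1, an odd polynomial of degree at most $3L$ is therefore bounded on $[-1,1]$ by twice its maximum at the nodes.

By (3), the product $fQ_L$ is at most $25A$ in norm at the nodes, so it is at most $50A$ on $[-1,1]$. Its derivative at zero is $f_1$, which gives the first claim.

The odd polynomial $(f(t)-f_1t)/t^2$ is then at most $(25+750)AL^2$ at the nodes, so it is at most $1550AL^2$ on $[-1,1]$. Proposition 1 bounds its coefficients. $\square$

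### 5.2. Every sampling matrix: proof of Theorem A

We place a test spike in a random sparse background. If the background contains many spikes of the same height, the decoder must share its error budget among them. Its average response to the test spike is therefore very accurate. Low degree forces this response to be close to a short Taylor polynomial, and there are too few samples for that to happen.

By Proposition 2, it suffices to treat $\eta=1/20$. Let $D=D(s,\eta)$ be finite, and let $L$ be the odd number in $\{D,D+1\}$. Set
$$\ell=\log\frac Ns,\qquad\lambda=\log\Big(2+\frac ms+\ell\Big)>1,\qquad J=\max\Big\{1,\Big\lfloor\frac{\ell}{48\lambda}\Big\rfloor\Big\},$$
$$n=\lfloor s/8\rfloor,\qquad\theta=\frac1{4\sqrt{n+1}}\le\frac1{\sqrt{2s}} .$$
For a small absolute constant $c_0\le1$, we will derive a contradiction from
$$L\theta\le c_0J. \tag{4}$$
This yields $D\ge cJ\sqrt s$, which is the theorem.

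**The background.** Put $n'=\min\{n,\lfloor L^2/16\rfloor\}$. Form a list of heights $(h_b)$ containing

- $n$ copies of $\theta$;
- for each $a$, $\lfloor n'/a^4\rfloor$ copies of $t_a(1/2)$ and the same number of copies of $t_a(1/(2J))$.

The list has at most $3.2n\le s/2$ entries, and
$$\sum_bh_b^2\le\frac1{16}+2n'\Big(\frac{\pi}{20L}\Big)^2\frac{\pi^2}6\le0.07 .$$
Write $n(\tau)$ for the multiplicity of $\tau$ in the list, and put $\omega=\max\{\theta,1/L\}$. On either grid,
$$(n(t_a)+1)^{-1/2}\le a^2(n'+1)^{-1/2}\le4\omega a^2. \tag{5}$$

Give each entry an independent uniform position $k_b\in\{1,\dots,N\}$ and an independent uniform sign $\sigma_b$. Let $z=\sum_b\sigma_bh_be_{k_b}$, and let $\mathcal A$ be the event $\|\sum_bh_be_{k_b}\|_2\le1/2$. This event depends only on the positions, and it implies $\|z\|_2\le1/2$. Since
$$\mathbb E\Big\|\sum_bh_be_{k_b}\Big\|_2^2\le\Big(1+\frac s{2N}\Big)\sum_bh_b^2\le\frac18,$$
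we have $\mathbb P(\mathcal A)\ge1/2$.

Define
$$G(w)=\mathbb E[R(z+w)\mid\mathcal A].$$
Then $w+G(w)=\mathbb E[P(\Phi z+\Phi w)\mid\mathcal A]$ is a polynomial in $\Phi w$.

For $j\ge1$, let $\Psi_j(\tau_1,\dots,\tau_j)$ be the array of vectors indexed by $(i_1,\dots,i_j)\in\{1,\dots,N\}^j$ with entries
$$\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_j\,G\Big(\sum_{l=1}^j\sigma_l\tau_le_{i_l}\Big)\Big].$$
It is an odd polynomial of degree at most $L$ in each $\tau_l$. We write $\|\cdot\|_{\rm av}$ for the root mean square of the Euclidean norms of an array's entries.

**LEMMA 1 (SHARING THE ERROR).** *Let $j\le\lceil s/2\rceil$, and let $\tau_1,\dots,\tau_j>0$ have sum at most $1/2$. Then*
$$\|\Psi_j(\tau_1,\dots,\tau_j)\|_{\rm av}^2\le\frac{2\eta^2\,j!}{\prod_l(n(\tau_l)+1)} .$$

*Proof.* Append $\tau_1,\dots,\tau_j$ to the list, with fresh random positions and signs. Call the set of new entries $B_0$, and let $x$ be the signed sum of all the spikes. For fixed positions, consider the Walsh coefficients
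$$\widehat R(B)=\mathbb E_\sigma\Big[R(x)\prod_{b\in B}\sigma_b\Big].$$

Call a set $B$ of entries *admissible* if it has the same multiset of heights as $B_0$. Let $\chi_B$ be the indicator that the unsigned spikes outside $B$ sum to a vector of norm at most $1/2$. Jensen's inequality and $\mathbb P(\mathcal A)\ge1/2$ give
$$\|\Psi_j\|_{\rm av}^2\le2\,\mathbb E\big[\chi_{B_0}\|\widehat R(B_0)\|_2^2\big].$$
By exchangeability, the expectation is unchanged when $B_0$ is replaced by any admissible set.

If $\chi_B=1$ for some admissible $B$, then $x\in K_s$ for every choice of signs. Parseval's identity therefore gives
$$\sum_{B\text{ admissible}}\chi_B\|\widehat R(B)\|_2^2\le\eta^2$$
for every choice of positions. Finally, if $\tau$ occurs $j_\tau$ times among the new heights, the number of admissible sets is
$$\prod_\tau\binom{n(\tau)+j_\tau}{j_\tau}\ge\frac1{j!}\prod_l(n(\tau_l)+1).\qquad\square$$

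Let $H$ be the sum of the homogeneous parts of $w+G(w)$ whose degrees are odd and at most $J$. Let $E$ be the $N\times N$ matrix with columns $H(\theta e_i)/\theta$.

**LEMMA 2 (TRUNCATION).** *If (4) holds with $c_0$ sufficiently small, then $\|E-I\|_F\le0.4\sqrt N$.*

*Proof.* Write $\Psi_1(t)=\sum_jf_jt^j$. Then
$$\|E-I\|_F=\frac{\sqrt N}\theta\Big\|\sum_{j\le J}f_j\theta^j\Big\|_{\rm av}.$$
Lemma 1 gives $\|\Psi_1(\theta)\|_{\rm av}\le4\sqrt2\,\eta\theta\le0.3\,\theta$. Together with (5), it also gives $\|\Psi_1(t_a(1/2))\|_{\rm av}\le\omega a^2$.

Each omitted term has degree $k+2>J$ with $k\ge1$, so $k\ge J/3$. By (4), $\omega(L\theta)^2\le\theta J^2\le9\theta k^2$. Proposition 3 now shows that
$$\|f_{k+2}\|_{\rm av}\,\theta^{k+2}\le6200\,\omega(L\theta)^2\Big(\frac{2eL\theta}k\Big)^k\le55800\,\theta k^2(6ec_0)^k .$$
For small $c_0$, the sum over $k\ge1$ is at most $0.1\,\theta$. $\square$

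**LEMMA 3 (TOO FEW SAMPLES).** *If (4) holds, then $\|E-I\|_F\ge0.6\sqrt N$.*

*Proof.* The map $H$ is a polynomial in $\Phi w$ with at most $Jm^J$ monomials, so $\operatorname{rank}E\le Jm^J$.

If $J=1$, the rank is at most $N/2$ and we are done. So assume $J\ge2$. Then $\lambda J\le\ell/48$ and $\ell\ge96$.

If $s<2J$, then $s\le\ell$, so $m\le e^{2\lambda}$. The rank is at most $e^{3\lambda J}\le N^{1/16}\le N/2$, and we are done again.

Now let $s\ge2J$ and $j\le J$. Lemma 1 and (5) bound $\Psi_j$ on the product grid with $\rho=1/(2J)$ by
$$\eta\sqrt{2\,j!}\,(4\omega)^j\prod_l a_l^2 .$$
The coefficient of $\tau_1\cdots\tau_j$ in $\Psi_j$ is the derivative array $\nabla^jG(0)$. Apply the first part of Proposition 3 in each variable, and use $L\omega\le J$. For the unnormalized Euclidean norm of this array, we obtain
$$\|\nabla^jG(0)\|_F\le\eta\sqrt{2\,j!}\,\big(1200J^2\sqrt N\big)^j. \tag{6}$$

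Since $\operatorname{tr}\Pi\le m$, the set $S=\{i:\Pi_{ii}\le2m/N\}$ has at least $N/2$ elements. Since $H(\theta e_i)=H(\theta\Pi e_i)$,
$$E_{ii}=\Pi_{ii}+\sum_{j\le J,\ j\text{ odd}}\frac{\theta^{j-1}}{j!}\big\langle\nabla^jG_i(0),(\Pi e_i)^{\otimes j}\big\rangle .$$
Use (6), together with $\|\Pi e_i\|_2^2=\Pi_{ii}$, $\theta\sqrt{2m}\le\sqrt{m/s}$ and $\sqrt2\,\eta/\theta\le\sqrt s$. This gives
$$\Big(\sum_{i\in S}E_{ii}^2\Big)^{1/2}\le\frac{2m}{\sqrt N}+\sqrt s\sum_{j=1}^J\big(1200J^2\sqrt{m/s}\big)^j .$$

The base of the power is at most $e^{11\lambda}$, so the sum over $j$ is at most $e^{12\lambda J}\le e^{\ell/4}$. The right side is therefore at most
$$(2e^{\lambda-\ell}+e^{-\ell/4})\sqrt N\le0.1\sqrt N .$$
The diagonal entries indexed by $S$ now give $\|E-I\|_F\ge\sqrt{N/2}-0.1\sqrt N$. $\square$

Lemmas 2 and 3 are incompatible, so (4) is false. This proves Theorem A.

### 5.3. High precision: proof of Theorem C

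The next lemma turns an accurate decoder into a less accurate one of much smaller degree. We add a sparse background whose mean cancels the samples of the signal. The signal is then visible essentially only through high moments of individual coordinates. A bounded polynomial of degree $D$ can inspect such moments in only about $D^2/s$ coordinates at once.

**LEMMA 4 (DEGREE REDUCTION).** *Assume (2), $s\ge289$ and $N\ge s^2$. Put $q=\lceil\log s\rceil$ and $\rho=s/(64Mq)$. If $\eta\le1/20$ and $D=D(s,\eta)\le s/(4\log4s)$, then*
$$D\big(\lfloor s/2\rfloor,\ 4\eta/\rho\big)\le6+700D^2/s .$$

*Proof.* There are five steps.

**Step 1: Growth of the error map.** Let $a$ be real with $\|a\|_\infty\le s^{-1/2}$, and let $y\in\mathbb C^N$. We claim that
$$\|R(a+y)\|_2\le\eta\,e^{11D\|y\|_2}\qquad\text{if }\|a\|_0\le s/4,\ \|y\|_0\le s/2, \tag{7}$$
$$\|R(a+y)\|_2\le\eta\,e^{2\|a\|_0-s/4}\qquad\text{if }\|a\|_0>s/4,\ \|y\|_1\le4\sqrt s. \tag{8}$$

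In the case of (7), $\|a\|_2\le1/2$. For real $y$, Proposition 1 bounds the homogeneous part $F_d$ of $y\mapsto R(a+y)$ by $\eta(2eD\|y\|_2/d)^d$. For complex $y$, the vector $2^{-d}F_d(y)$ is a Fourier coefficient of $\alpha\mapsto F_d(\operatorname{Re}(e^{i\alpha}y))$. Hence $\|F_d(y)\|_2\le\eta(4eD\|y\|_2)^d/d!$. Summing over $d$ gives (7).

For (8), consider the symmetric $d$-linear form of the homogeneous part $R_d$, where $d\le D\le s$. Its value on $(e_{i_1},\dots,e_{i_d})$ is
$$\frac1{d!}\,\mathbb E\Big[\sigma_1\cdots\sigma_d\,R_d\Big(\sum_l\sigma_le_{i_l}\Big)\Big].$$
By Proposition 1, this has norm at most $\eta(eD)^d/d!$. Therefore
$$\|R(w)\|_2\le\eta\,(16\max\{1,\|w\|_1\})^D\qquad\text{for all }w\in\mathbb C^N.$$
With $k=\|a\|_0>s/4$, we have $\|a+y\|_1\le17k/\sqrt s\le k$. The hypothesis on $D$ gives $(16k)^D\le e^k\le e^{2k-s/4}$, which proves (8).

**Step 2: A compensating background.** By Proposition 1 and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-s^{-1/2},s^{-1/2}]$, of total variation $V\le q\sqrt s$, such that
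$$\int f\,d\nu=f'(0)\qquad\text{whenever }\deg f\le q.$$
Taking $f(t)=t$ shows that $V\ge\sqrt s$.

Put $p=s/(64N)$, and let $\Delta_0$ be the unit mass at zero. For a scalar $w$, define
$$\mu_w=(1-p)\Delta_0+p\,|\nu|/V-w\,\nu .$$
This measure has mass one and total variation at most $1+V|w|$. It is a probability measure when $w$ is real and $V|w|\le p$.

For a vector $v$, put $\mu_v=\bigotimes_k\mu_{v_k}$, and define the polynomial map
$$W(v)=\int R(v+a)\,d\mu_v(a).$$

Fix $x\in\rho K_{\lfloor s/2\rfloor}$. Let $v=\Pi x$ and $\beta_k=V|v_k|$. Applying (2) to both factors in $\langle \Pi y,\Pi x\rangle$ shows that $\|v|_T\|_2\le M\rho/N=p/q$ whenever $|T|\le s$. Thus $\sum_{k\in T}\beta_k^2\le sp^2$ for all such $T$. In particular, fewer than $s$ of the $\beta_k$ exceed $p$, and
$$\sum_k\beta_k^2\le Np^2,\qquad\sum_k\beta_k\le Np,\qquad\sum_{\beta_k>p}\beta_k\le sp,\qquad\|v\|_\infty\le p. \tag{9}$$

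**Step 3: Accuracy.** By (9), the total variation of $\mu_v$ is at most $e^{sp}\le2$. Moreover,
$$\int e^{2\|a\|_0}\,d|\mu_v|\le\prod_k\big(1+e^2(p+\beta_k)\big)\le\exp(2e^2Np)\le e^{s/4}. \tag{10}$$
The same bound holds with $v$ replaced by zero.

Since $\Phi v=\Phi x$, we have $R(x+a)=R(v+a)+v-x$. If $\|a\|_0\le s/4$, then $x+a\in K_s$. For the remaining $a$, use (8) and (10). We conclude that
$$\|v+W(v)-x\|_2=\Big\|\int R(x+a)\,d\mu_v(a)\Big\|_2\le3\eta. \tag{11}$$

**Step 4: Moment matching.** On univariate polynomials, define the functional
$$\Gamma_w(f)=\int f(w+t)\,d\mu_w(t)-\int f(t)\,d\mu_0(t).$$
It annihilates constants. Writing $f^{[w]}(t)=f(t+w)-f(t)$, we can rearrange it as
$$\Gamma_w(f)=\big[f^{[w]}(0)-wf'(0)\big]+w\Big[f'(0)-\int f\,d\nu\Big]+p\Big[\int f^{[w]}\,\frac{d|\nu|}V-f^{[w]}(0)\Big]-w\int f^{[w]}\,d\nu .$$

Take $f_d(t)=(\sqrt s\,t/4)^d$. On the disc $|t|\le2/\sqrt s$,
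$$\sum_d\sup|f_d'|=\sqrt s\qquad\text{and}\qquad\sum_d\sup|f_d''|=s .$$
Let $w$ be complex with $|w|\le s^{-1/2}$, and put $\beta=V|w|$. Summed in absolute value over $d\ge1$, the four terms contribute at most $\beta^2/2$, $4^{-q}\beta$, $2p\beta$ and $\beta^2$, respectively. The second bound uses the fact that this term vanishes for $d\le q$. Hence
$$\epsilon(w):=\sum_{d\ge1}|\Gamma_w(f_d)|\le2\beta^2+(1/s+2p)\beta .$$

For $|\zeta|=2$, we have $|\zeta v_k|\le2p\le s^{-1/2}$. By (9) and $N\ge s^2$,
$$\sum_k\epsilon(\zeta v_k)\le12Np^2+2Np/s\le1. \tag{12}$$

**Step 5: Truncation.** The value $W(\zeta v)$ is obtained by applying the product functional $\bigotimes_k(\mu_0+\Gamma_{\zeta v_k})$ to $R$. Expand this product according to the set $B$ of coordinates that receive $\Gamma$. Since $\Gamma$ annihilates constants, only sets with $j=|B|\le D$ contribute.

Fix such a set, and first integrate the other coordinates against $\mu_0$. The result is a polynomial in $(y_k)_{k\in B}$. By (7), (8) and (10), its norm on the polydisc $|y_k|\le4/\sqrt s$ is at most
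$$2\eta\exp\big(44D\sqrt{j/s}\big)\le2\eta\exp(j+484D^2/s).$$
By Cauchy's estimate, the same number bounds each of its coefficients in the basis $\prod_{k\in B}f_{d_k}(y_k)$. Applying the functionals $\Gamma$ therefore costs a factor of at most $\prod_{k\in B}\epsilon(\zeta v_k)$.

By (12), these products sum to at most $1/j!$ over the sets of size $j$. Consequently,
$$\|W(\zeta v)\|_2\le2\eta\,e^{484D^2/s}\sum_{j\ge0}\frac{e^j}{j!}\le32\,\eta\,e^{484D^2/s}\qquad\text{for }|\zeta|=2 .$$

Cauchy's estimate in $\zeta$ bounds the homogeneous part $W_d(v)$ by $2^{-d}$ times this quantity. Let $\widetilde W$ be the truncation of $W$ at degree $\lceil5+699D^2/s\rceil$. Then $\|\widetilde W(v)-W(v)\|_2\le\eta$. Combined with (11), this shows that the decoder
$$u\longmapsto\Phi^\dagger u+\rho^{-1}\widetilde W(\rho\,\Phi^\dagger u)$$
has error at most $4\eta/\rho$ on $K_{\lfloor s/2\rfloor}$. $\square$

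*Proof of Theorem C.* Since $\gamma\le1$, Theorem A covers any bounded range of $s$ once $c_t$ is small enough. So assume that $s$ is large in terms of $t$. For $0\le k\le t$, put
$$s_k=\lfloor s/2^k\rfloor,\qquad\eta_k=\frac1{20}\Big(\frac\gamma{2^{t+9}}\Big)^{t-k},\qquad D_k=D(s_k,\eta_k).$$

For $k<t$, Lemma 4 at sparsity $s_k$ multiplies the error by $256M\lceil\log s_k\rceil/s_k\le2^{t+9}/\gamma$. Therefore either
$$D_k>\frac{s_k}{4\log4s_k}\qquad\text{or}\qquad D_{k+1}\le6+\frac{700D_k^2}{s_k}.$$

Theorem A gives $D_t\ge c\sqrt{s_t}$. Downward induction then yields
$$D_k\ge c_t'\,s^{1-2^{-(t-k+1)}}$$
for some $c_t'>0$ depending only on $t$. Finally, Proposition 2 gives $D(s,\eta)\ge\eta_0D_0/(11\eta)$ for every $\eta\le\eta_0$. $\square$

### 5.4. Extension to quantum queries

Suppose $\|\Phi x\|_2\le2$ on $K_s$. An *encoding* of $u=\Phi x$ is a unitary $U$ on $\mathbb C\oplus\mathbb C^m$ whose first column has lower block $u/4$.

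**COROLLARY 3 (QUANTUM RECOVERY).** *Let $\eta\le1/20$. Suppose a unitary circuit makes $T$ possibly controlled calls to $U$ or $U^{-1}$. Assume that, for every $x\in K_s$ and every encoding of $\Phi x$, the output amplitudes on $N$ fixed basis states form a vector within $\eta/4$ of $x/2$. Then*
$$T+\log(1/\eta)\ge c\,D(s,\eta).$$

*Proof.* Put $w=u/4$ and $b=\sqrt{1-w^{\mathsf T}w}$. Use the encoding
$$U(w)=\begin{pmatrix}b&-w^{\mathsf T}\\ w&I-ww^{\mathsf T}/(1+b)\end{pmatrix},\qquad U(w)^{-1}=U(-w).$$
Since $\|w\|_2\le1/2$, the matrix $U(\zeta w)$ is analytic and has norm at most $3$ for $|\zeta|\le3/2$. The output amplitudes are therefore analytic and have norm at most $3^T$ on this disc.

Their Taylor coefficient of order $d$ in $\zeta$ is a homogeneous polynomial of degree $d$ in $u$, with norm at most $3^T(2/3)^d$. Truncating at degree $C(T+\log(1/\eta))$ changes the output by at most $\eta/4$. Twice the real part of the truncation satisfies (1). $\square$

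## References

1. Alon, N. Perturbed identity matrices have high rank: Proof and applications. *Combin. Probab. Comput.* 18 (2009).
2. van Apeldoorn, J., Cornelissen, A., Gilyén, A., Nannicini, G. Quantum tomography using state-preparation unitaries. In *Proc. SODA* (2023).
3. Bamberger, S., Heckel, R., Krahmer, F. Approximating positive homogeneous functions with scale invariant neural networks. Preprint (2023).
4. Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R. Quantum lower bounds by polynomials. *J. ACM* 48 (2001).
5. Bun, M., Kothari, R., Thaler, J. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. In *Proc. STOC* (2018).
6. Bun, M., Thaler, J. A nearly optimal lower bound on the approximate degree of AC⁰. In *Proc. FOCS* (2017).
7. Cohen, A., DeVore, R., Petrova, G., Wojtaszczyk, P. Optimal stable nonlinear approximation. *Found. Comput. Math.* 22 (2022). arXiv:2009.09907.
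8. DeVore, R., Lorentz, G. *Constructive Approximation*. Springer, 1993.
9. Foucart, S., Rauhut, H. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
10. Lepski, O., Nemirovski, A., Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).
11. Limmer, S., Stańczak, S. Towards optimal nonlinearities for sparse recovery using higher-order statistics. arXiv:1605.08201 (2016).
12. Needell, D., Tropp, J.A. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Commun. ACM* 53, 12 (2010). Extended abstract of [16].
13. Newman, D.J., Shapiro, H.S. Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser, 1964.
14. Nisan, N., Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4 (1994).
15. Schramm, T., Wein, A.S. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50 (2022).
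16. Needell, D., Tropp, J.A. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* 26, 3 (2009), 301–321.
17. Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
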